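# ReplayMark: Tight Bounds on the Model Calls Needed to Decode a Distortion-Free Watermark after Random Token Replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-aware watermark decoder recomputes next-token laws from the text it receives. After an edit, it no longer holds the prefix that produced these laws and has to search for it. We determine the cost of this search when the model is a black box and each token is independently masked, or replaced by a uniformly random token, at a known rate.

Consider distortion-free schemes for $n$ tokens whose encoder makes $n^{1+o(1)}$ model calls, and whose payload guarantee is a sum of label-invariant per-token terms valid for every model. With $n^{\theta+o(1)}$ decoder calls and $\theta\ge1$, the largest possible term is exactly the Augustin information of order $\theta/(1+\theta)$. For $\theta<1$ it is zero, even if a whole forward pass counts as one call.

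The optimum is attained by ReplayMark, a one-pass Gumbel-max encoder with a certified tree-search decoder, analysed under the random-function idealisation. The converse covers arbitrary codes, keys and computation. It also shows that no polynomial call budget for encoder and decoder guarantees the full mutual information between original and edited tokens.

## 1 Introduction

A multi-bit watermark can carry more when its decoder is allowed to run the language model. CertMark (Batorski et al., 2026) uses this access in a distortion-free scheme with certified abstention. Its model-aware decoder makes one forward pass over the received text and weighs each token by its probability. The robust version of that decoder is derived from a contamination model, in which the decoder's probabilities are those under which the surviving tokens were sampled.

An autoregressive model need not satisfy this assumption, because replacing one token can change every later next-token law. The certificate stays valid, but the advantage of having the model may vanish. Batorski et al. observe no advantage under token edits and attribute this to lost hash contexts. The loss of the original prefix is a second obstacle, and it remains when the seeds do not depend on the context. We ask how much payload a decoder can win back by querying the model on other prefixes.

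The answer is an exact trade-off between payload and the exponent of the call budget. For example, suppose tokens are masked at rate $r$. With about $n^\theta$ calls, $\theta\ge1$, a uniform choice among $K$ tokens is worth

$$-\theta\ln\bigl(r+(1-r)K^{-1/\theta}\bigr)$$

nats in the worst case over models. At $\theta=1$ this is the cutoff rate of the erasure channel. In ordinary channel coding the cutoff rate limits only sequential decoders, and other codes pass it efficiently. Here it limits every scheme with near-linear call budgets.

Our contributions, all for independent masking or uniform substitution, are:

- **i)** A distortion-free scheme with a certified decoder that makes $O(n^\theta)$ calls. Its finite-length recovery guarantee holds for every model and every text with enough evidence (Theorem 2).
- **ii)** A black-box converse for all distortion-free schemes with polynomial call budgets, including encoders that look ahead (Theorem 3).
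- **iii)** The resulting characterisation of all per-token payload guarantees for encoders with near-linear budgets (Theorem 1).

## 2 Related Work

**Distortion-free watermarking.** Gumbel-max watermarking is due to Aaronson (2023), and Kuditipudi et al. (2024) use it with position-indexed randomness. From CertMark we take message-seeded sampling, and the observation that wrong messages read fresh randomness and can therefore be excluded with a certificate. Pseudorandom codes give edit-robust watermarks whose decoders do not use the model (Christ & Gunn, 2024). The fragility of model-based decoding is well known in steganography (Perry et al., 2025; Qi et al., 2026).

**Limits on payload.** Gilani et al. (2026) and Guo et al. (2026) treat next-token laws as random channel states and derive capacities for decoders that do not observe them. Lattimore (2026) shows that sparse entropy yields only quadratically small evidence for model-agnostic detection of token-by-token watermarks. Our hard models use the same sparsity. Li et al. (2026) attain the entropy rate with a model-aware decoder that scans all keys, and they also treat known edit channels. Their query lower bound concerns unstructured key registries. We know of no earlier bound on the payload of arbitrary schemes in terms of the decoder's model calls.

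**Sequential decoding.** Our decoder adapts the stack algorithm (Zigangirov, 1966; Jelinek, 1969) to input laws that depend on the path. It shares time among branches as in Levin tree search (Orseau et al., 2018). Hashing message prefixes to form a tree code is the idea behind spinal codes (Perry et al., 2012).

Jacobs & Berlekamp (1967) showed that rare noise bursts govern the cost of sequential decoders, and Arıkan (1996) related this cost to guessing. We borrow the burst idea. Their bounds assume a sequential decoder and can be circumvented by other codes (Arıkan, 2016). Our main task is to remove that assumption, for which we use the converse technique of Gel'fand & Pinsker (1980). The Augustin information and its fixed-point description are classical (Csiszár, 1995; Nakiboğlu, 2019).

## 3 Method

The main symbols are listed in Table 1. Information is measured in nats.

*Table 1: Notation.*

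| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $V$ | finite vocabulary | $\kappa$ | secret key |
| $p_t$ | next-token law at step $t$ | $m\in\{0,1\}^L$ | message |
| $Y,\ Z$ | emitted and edited text | $\hat m,\ \bot$ | output, abstention |
| $W,\ r$ | edit channel and its rate | $\theta$ | decoder's call exponent |
| $f_p,\ e_p$ | token score and evidence | $J_\theta(p)$ | payload of a token with law $p$ |

**Preliminaries.** A model assigns a law $p(\cdot\mid y_{<t})$ to every prefix. The prompt and sampling settings are part of the model. A *call* returns this law for one prefix. A *pass* runs through $n$ positions from left to right, and the caller picks each token after seeing its law. A pass can simulate a call, a forward pass over a given text, or a complete generation.

A *scheme* consists of an encoder and a decoder that share a key and have call access to the model. The key is independent of the model and the message. Budgets are worst-case, and all other computation is free. The scheme is *distortion-free* if, for every model and message, the text $Y\in V^n$ has the model's law when averaged over the key and the encoder's coins.

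Fix $r\in(0,1)$. The decoder receives $Z\in\mathcal Z^n$, obtained by sending each token independently through

$$W(z\mid v)=(1-r)\mathbf 1\{z=v\}+r\,\nu(z).$$

Under *masking*, $\mathcal Z=V\cup\{*\}$ and $\nu$ is the point mass at $*$. Under *substitution*, $\mathcal Z=V$ and $\nu$ is uniform. The theorems hold for both channels, and schemes may depend on $W$.

### 3.1 The Payload of a Token

For a law $p$ on $V$ and $\theta>0$, define

$$J_\theta(p)=\min_{\widetilde W}\Bigl[I(p,\widetilde W)+\theta\,D(\widetilde W\|W\mid p)\Bigr].\tag{1}$$

The minimum is over channels $\widetilde W$. Here $I(p,\widetilde W)$ is the mutual information under input law $p$, and $D(\widetilde W\|W\mid p)=\sum_vp(v)D(\widetilde W_v\|W_v)$ with $W_v=W(\cdot\mid v)$. The quantity $J_\theta$ is the Augustin information of order $\theta/(1+\theta)$.

A *payload function* $F$ assigns a nonnegative number to each law on $V$ and is invariant under relabelling the tokens. We call $F$ *attainable with exponent $\theta$* if the following holds for all $R,\gamma>0$. There are distortion-free schemes for $L=\lceil Rn/\ln2\rceil$ bits, with $n^{1+o(1)}$ encoder calls and $n^{\theta+o(1)}$ decoder calls, such that

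$$\sup_{\text{model},\,m}\ \Pr\Bigl[\sum_{t=1}^nF(p_t)\ge(R+\gamma)n\ \text{ and }\ \hat m\ne m\Bigr]\longrightarrow0 .$$

Abstention counts as failure. Thus $F$ is attainable when each token can be credited with $F(p_t)$ nats, whatever the model.

**Theorem 1 (Optimal payload function).** *For $\theta\ge1$, a payload function $F$ is attainable with exponent $\theta$ if and only if $F(p)\le J_\theta(p)$ for every $p$. For $0<\theta<1$, only $F\equiv0$ can be attainable. The necessary conditions also hold when the decoder is charged for passes instead of calls.*

*Proof.* See Appendix D.

### 3.2 Encoding and Model-Aware Decoding

Fix $\theta\ge1$ and put $\rho=1/\theta$. We need a token score that is small on average for a fresh sample and rarely small for the original token.

**Lemma 1 (Token score).** *For every law $p$ there are scores $f_p(v,z)\ge0$ and evidences $e_p(v)\ge0$, defined for $v\in\operatorname{supp}p$ and $z\in\mathcal Z$, such that:*

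- *(a) $\sum_vp(v)f_p(v,z)\le1$ for every $z$.*
- *(b) If $Z\sim W_v$, then $f_p(v,Z)>0$ almost surely and $\mathbb E f_p(v,Z)^{-\rho}=\exp(-\rho\,e_p(v))\ge r^2$.*
- *(c) $\sum_vp(v)e_p(v)=J_\theta(p)$.*

*Proof.* See Appendix A.

**Encoder.** As in CertMark, we idealise $\mathrm{PRF}_\kappa$ as a random function with independent $U(0,1)$ values. Fix $\eta\in(0,1]$ and $c=(1+2\eta)\ln2$. The encoder admits one more message bit into its seed for every $c$ nats of evidence. Starting from $E_0=0$, step $t$ computes

$$k_t=\min\{L,\ 1+\lfloor E_{t-1}/c\rfloor\},\qquad u_t(v)=\mathrm{PRF}_\kappa(t,m_{1:k_t},v),$$

$$y_t=\arg\max_v\bigl[\ln p_t(v)-\ln(-\ln u_t(v))\bigr],\qquad E_t=E_{t-1}+e_{p_t}(y_t).$$

**Replay.** The steps with $k_t\le i$ depend only on the first $i$ message bits. A bit string $a$ with $|a|\le L$ therefore determines a partial text $y^a_{1:\tau(a)}$ with laws $p^a_t$, where $\tau(a)$ is the number of steps $t\le n$ with $k_t\le|a|$. We call this text the *replay* of $a$. The empty string has $\tau=0$, and a full message has $\tau=n$. For $0\le j\le|a|$, set

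$$\Phi_j(a)=2^{-(1+\eta)(|a|-j)}\prod_{\tau(a_{1:j})<t\le\tau(a)}f_{p^a_t}(y^a_t,Z_t).\tag{2}$$

Write $\Phi=\Phi_0$, so that $\Phi(a)=\Phi(a_{1:j})\Phi_j(a)$. Each candidate is scored under the laws of its own replay, so the model is never conditioned on the edited text.

**Decoder.** Let $a^-$ be $a$ without its last bit. The decoder keeps a set of open strings, initially $\{0,1\}$. An open string on which $g$ steps have been spent has priority $\Phi(a^-)/(g+1)$. Each step selects an open string $a$ of highest priority and does one of the following.

1. If the replay of $a$, continued from that of $a^-$, is unfinished, extend it by one token. This costs one call.
2. If it is finished and $|a|<L$, close $a$ and open $a0$ and $a1$.
3. If it is finished and $|a|=L$, close $a$. Return $a$ if $\Phi_j(a)\ge L/\delta$ for all $0\le j<L$.

Here $\delta\in(0,1)$ is the certificate level. Given $\beta\in(0,1)$, the decoder abstains when no string is open or after $\lfloor Q\rfloor$ steps, where

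$$Q=\frac4\eta\left(\frac{4\theta(n+L)}{r^2\eta\beta}\right)^{\theta}.\tag{3}$$

For $L=O(n)$ and fixed $\theta,\eta,\beta,r$, this is $O(n^\theta)$.

### 3.3 Certification and Recovery

**Theorem 2 (Certified recovery).** *For every model and message, ReplayMark satisfies the following.*

- *(i) It is distortion-free. The encoder makes $n$ calls and the decoder makes at most $Q$.*
- *(ii) If $Z\in\mathcal Z^n$ is produced from $Y$ by any procedure without access to the key, then $\Pr[\hat m\notin\{m,\bot\}]\le\delta$.*
- *(iii) If $Z$ is produced by $W$, then $\Pr[\hat m\ne m\mid Y=y]\le\beta+\delta$ for every text $y$ of positive probability with*

$$\sum_{t=1}^ne_{p_t}(y_t)\ \ge\ (1+2\eta)L\ln2+\ln\frac L\delta+\theta\ln\frac{2L}{r^2\beta}.\tag{4}$$

*Proof.* See Appendix B.

### 3.4 A Lower Bound for All Schemes

**Block models.** Fix a law $p$ with support size $K$ and a number $\varepsilon>0$. Let $\pi$ be the distribution of the following random law. With probability $\varepsilon$ it is a uniformly random relabelling of $p$. Otherwise it is a point mass at a uniformly random token.

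Cut the positions into $B=\lceil n/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. For each $b\le B$ and each string $w$ of $b-1$ complete blocks, a table entry $M(w)$ lists one law for each position of block $b$. All laws in the table are independent draws from $\pi$. After the prefix $w$, the model samples the tokens of block $b$ independently from the laws in $M(w)$.

**Theorem 3 (Call lower bound).** *Let $0<\varepsilon\le r/(8K)$, $\theta>0$ and $\varphi\ge0$. There is a block length $\ell=\Theta(\log n)$ with the following property. Take any distortion-free schemes with at most $n^{1+\varphi+o(1)}$ encoder calls and $n^{\theta+o(1)}$ decoder passes. If $\Pr[\hat m\neq m]\to0$ for a random block model and a uniform message, then*

$$\limsup_{n\to\infty}\frac{L\ln2}{n}\ \le\ \varepsilon\,J_{\theta+2\varphi/r}(p)+\frac{7\varepsilon^2K^2}{r^2}.\tag{5}$$

*If $\theta<1$ and $\varphi=0$, then $\ell$ can be chosen so that (5) holds without its first term.*

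*Proof.* See Appendix C.

The decoder sees the laws of a block only after it has queried all earlier blocks correctly. Among $n/\ell$ blocks, some are edited so heavily that they appear to have passed through the minimiser in (1), and the decoder must cross these by guessing. The encoder could try to help by planting hints in later text that are readable without the model. The proof shows that all such hints are worth $O(\varepsilon^2)$ nats per token, plus a term for the encoder's extra calls.

**Remark (Single-pass decoders).** The case $\theta<1$ covers every decoder that makes one forward pass, including CertMark's. On block models with a near-linear distortion-free encoder, such a decoder recovers $O(\varepsilon^2)$ nats per token. ReplayMark approaches $\varepsilon J_1(p)$ with $O(n)$ adaptive calls, so for $K\ge2$ the ratio is unbounded as $\varepsilon\to0$. The conclusion $F\equiv0$ rules out guarantees that add up over tokens. It does not rule out a positive rate on a particular model.

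**Remark (Deletions).** The masking version of Theorem 3 also bounds schemes for independent deletions at rate $r$, since a decoder can delete the masked positions itself.

## 4 Examples

**Proposition 1 (Distance from the mutual information).** *As $\theta\to\infty$, $J_\theta(p)$ increases to $I(p,W)$. Unless $p$ is a point mass, $J_\theta(p)<I(p,W)$ for every $\theta$. Under masking, the uniform law on $K$ tokens has*

$$J_\theta=-\theta\ln\bigl(r+(1-r)K^{-1/\theta}\bigr)=(1-r)\ln K-\frac{r(1-r)\ln^2K}{2\theta}+O(\theta^{-2}).\tag{6}$$

*Proof.* See Appendix A.

*Table 2: Optimal worst-case payload in bits per $K$-way choice under masking at $r=0.3$, computed from (6).*

| Decoder calls | $n$ | $n^2$ | $n^4$ | $\theta\to\infty$ |
|---|---|---|---|---|
| $K=2$ | 0.62 | 0.66 | 0.68 | 0.70 |
| $K=16$ | 1.54 | 2.15 | 2.49 | 2.80 |
| $K=256$ | 1.72 | 3.08 | 4.30 | 5.60 |

Table 2 shows that tokens of high entropy lose the most. Taking $\widetilde W_v=\nu$ in (1) gives $J_\theta(p)\le\theta\ln(1/r)$, however large the entropy of $p$ is.

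**Corollary 1 (No polynomial budget suffices).** *Let $|V|\ge2$. The payload function $I(\cdot,W)$ is not attainable even if both encoder and decoder may make any fixed polynomial number of calls. Under masking, attaining $(1-\gamma)I(\cdot,W)$ with $n^{1+\varphi}$ encoder calls and $n^\theta$ decoder calls requires*

$$\theta+\frac{2\varphi}r\ \ge\ (1-o(1))\,\frac{r\ln|V|}{2\gamma}\qquad(\gamma\to0).$$

*Proof.* See Appendix D.

## 5 Conclusion

Under independent token replacements and with a near-linear encoder, the Augustin information gives the exact worst-case payload of a token for each polynomial decoding budget of exponent at least one. It is attained without giving up distortion-freeness or certified abstention. The hard models are synthetic, and trained models may be far more stable under edits. ReplayMark needs a known edit channel and aligned positions, its guarantees concern a single generation, and we have not evaluated it empirically. The exact trade-off remains open for deletions and for encoders with $\varphi>0$.

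## Appendix A. Proofs of Lemma 1 and Proposition 1

**Rewriting the minimum.** Let $\theta>0$ and $\alpha=\theta/(1+\theta)$. For a law $q$ on $\mathcal Z$, put

$$c_v(q)=\sum_zW_v(z)^\alpha q(z)^{1-\alpha}\le1,\qquad T_v(z)=\frac{W_v(z)^\alpha q(z)^{1-\alpha}}{c_v(q)} .$$

For every law $\mu$,

$$D(\mu\|q)+\theta D(\mu\|W_v)=(1+\theta)\bigl[D(\mu\|T_v)-\ln c_v(q)\bigr],$$

where both sides are read as infinite if $c_v(q)=0$. Also $I(p,\widetilde W)=\min_q\sum_vp(v)D(\widetilde W_v\|q)$, and the unique minimiser is the output law $p\widetilde W$. Minimising first over $\widetilde W$ gives

$$J_\theta(p)=\min_q\Psi(q),\qquad\Psi(q)=-(1+\theta)\sum_vp(v)\ln c_v(q).$$

The minimum exists by lower semicontinuity. Fix a minimiser $q$ and its channel $T$. The pair $(T,q)$ is a joint minimiser, so $T$ attains (1) and $q=pT$.

**Positivity.** Suppose $q(z)=0$ although $W_v(z)>0$ for some $v\in\operatorname{supp}p$. Mix $q$ with weight $s$ on $z$. Each $c_{v'}$ falls by at most $O(s)$, while $c_v$ rises by $\Omega(s^{1-\alpha})$. For small $s$ this lowers $\Psi$, a contradiction. So $q(z)>0$ for all such $z$, and $q=pT$ yields

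$$q(z)^\alpha=\sum_v\frac{p(v)W_v(z)^\alpha}{c_v}\ge(r\nu(z))^\alpha .$$

Hence $q\ge r\nu$. Since also $W_v\ge r\nu$, we get $c_v\ge r$.

**Proof of Lemma 1.** Set $e_p(v)=-(1+\theta)\ln c_v$ and $f_p(v,z)=T_v(z)/q(z)$, with $f_p(v,z)=0$ where $q(z)=0$. Part (a) follows from $q=pT$, and part (c) from $J_\theta(p)=\Psi(q)$. For (b), use $\alpha\rho=1-\alpha$ and $\rho\le1$:

$$\mathbb Ef_p(v,Z)^{-\rho}=c_v^\rho\sum_zW_v(z)^{1-\alpha\rho}q(z)^{\alpha\rho}=c_v^{1+\rho}=\exp(-\rho\,e_p(v))\ge r^2.\qquad\square$$

**Proof of Proposition 1.** By (1), $J_\theta(p)$ is nondecreasing in $\theta$ and at most $I(p,W)$. The minimisers therefore satisfy $D(\widetilde W\|W\mid p)\le I(p,W)/\theta$ and converge to $W$ on $\operatorname{supp}p$. This gives the limit.

Jensen's inequality gives $-(1+\theta)\ln c_v(pW)\le D(W_v\|pW)$, with equality only if $pW/W_v$ is constant on the support of $W_v$. Under masking this ratio is $1$ at $*$ and $p(v)$ at $v$. Under substitution $W_v$ has full support, so a constant ratio means $pW=W_v$. In both cases equality forces $p(v)=1$. Otherwise $J_\theta(p)\le\Psi(pW)<I(p,W)$.

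For (6), note that $\Psi$ is convex and symmetric in the $K$ tokens, and that mass on other tokens does not help. We may thus take $q(*)=s$ and $q(v)=(1-s)/K$. By Hölder's inequality, the maximum over $s$ of

$$c_v=r^\alpha s^{1-\alpha}+\bigl((1-r)K^{-1/\theta}\bigr)^\alpha(1-s)^{1-\alpha}$$

is $(r+(1-r)K^{-1/\theta})^\alpha$. This proves the closed form, and the expansion is its Taylor series in $1/\theta$. $\square$

## Appendix B. Proof of Theorem 2

**Step 1: distortion-freeness.** The PRF inputs at step $t$ contain $t$, so they are new, and they are determined by the past. Given the past, the $u_t(v)$ are therefore independent uniforms. The emitted token minimises $-\ln u_t(v)/p_t(v)$. These are independent exponential variables with rates $p_t(v)$, so the token has law $p_t$. The chain rule proves (i), and the call counts hold by construction.

**Step 2: wrong strings.** Let $\mathcal H$ be the record of the PRF inputs and values read by the encoder. It determines $Y$. Given $(\mathcal H,Z)$, all other PRF values are independent uniforms.

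Call $a$ *wrong at $j$* if $a_{1:j}=m_{1:j}$ and $a_{j+1}\ne m_{j+1}$. Its replay agrees with $Y$ up to time $\tau_j:=\tau(m_{1:j})$. Each later step has $k_t>j$, so its seed contains a string that is not a prefix of $m$. Neither the encoder nor an earlier step of this replay has read these inputs.

Given $(\mathcal H,Z)$ and the replay so far, the next token thus has law $p^a_t$. By Lemma 1(a), its factor in (2) has conditional mean at most $1$. Whether step $t$ belongs to the replay is decided before that step, so

$$\mathbb E[\Phi_j(a)\mid\mathcal H,Z]\le2^{-(1+\eta)(|a|-j)}.\tag{7}$$

**Step 3: the certificate.** There are $2^{L-j-1}$ full messages that are wrong at $j$. By (7) and Markov's inequality, the probability that one of them has $\Phi_j\ge L/\delta$ is at most $\delta/L$. Summing over $j$ proves (ii), even conditionally on $(\mathcal H,Z)$.

**Step 4: the true path.** From now on, condition on a record $\mathcal H$ whose text satisfies (4). The $Z_t$ are independent with laws $W_{y_t}$. For $j\le i\le L$, Lemma 1(b) gives

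$$\mathbb E\,\Phi_j(m_{1:i})^{-\rho}=2^{\rho(1+\eta)(i-j)}\exp\bigl(-\rho(E_{\tau_i}-E_{\tau_j})\bigr).\tag{8}$$

Since $E_n\ge Lc$, each $\tau_i$ with $i<L$ is the first time at which $E_t\ge ic$. One token contributes at most $2\theta\ln(1/r)$ by Lemma 1(b), so $ic\le E_{\tau_i}\le ic+2\theta\ln(1/r)$. It follows that

$$\mathbb E\,\Phi_j(m_{1:i})^{-\rho}\le r^{-2}\,2^{-\rho\eta(i-j)}\qquad(j\le i<L).\tag{9}$$

For $i=L$ and $j<L$, equations (4) and (8) give $\mathbb E\,\Phi_j(m)^{-\rho}\le(\delta/L)^\rho\,\beta/(2L)$. By Markov's inequality and a union bound over $j$, the message $m$ fails the acceptance test with probability at most $\beta/2$.

**Step 5: the cost of the search.** Run the search without budget or acceptance test until $m$ is closed. Put $d_i=\tau_i-\tau_{i-1}$. The prefixes of $m$ use $\sum_i(d_i+1)=n+L$ steps. Let $N$ count the remaining steps, and define

$$X_j=\max_{j<i\le L}\frac{d_i+1}{\Phi_j(m_{1:i-1})}.$$

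Exactly one prefix $m_{1:i}$ is open at any time, and its priority is at least $\Phi(m_{1:i-1})/(d_i+1)$. If a string $a$ that is wrong at $j$ is open, then $i>j$. So if $a$ receives a $g$-th step, then for some $i>j$,

$$\frac{\Phi(a^-)}{g}\ge\frac{\Phi(m_{1:i-1})}{d_i+1}.$$

Dividing by $\Phi(m_{1:j})>0$ shows that $a$ receives at most $\Phi_j(a^-)X_j$ steps.

There are $2^s$ strings of length $j+1+s$ that are wrong at $j$. For each, $\mathbb E[\Phi_j(a^-)\mid Z]\le2^{-(1+\eta)s}$. This follows from (7) if $s\ge1$ and is trivial if $s=0$. Each $X_j$ is determined by $(\mathcal H,Z)$. Since $\sum_{s\ge0}2^{-xs}\le2/x$ for $0<x\le1$,

$$\mathbb E[N\mid Z]\le\frac2\eta\sum_{j<L}X_j .$$

The map $x\mapsto x^\rho$ is concave and subadditive. Together with (9), this yields

$$\mathbb EN^\rho\le\Bigl(\frac2\eta\Bigr)^{\rho}\sum_{i=1}^L(d_i+1)\sum_{j<i}r^{-2}2^{-\rho\eta(i-1-j)}\le\Bigl(\frac2\eta\Bigr)^{\rho}\frac{2\theta(n+L)}{r^2\eta}=\frac\beta2\Bigl(\frac Q2\Bigr)^{\rho}.$$

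Thus $\Pr[N>Q/2]\le\beta/2$. Also $n+L\le Q/2$. Outside the event $N>Q/2$ and the bad events of Steps 3 and 4, the decoder reaches $m$ within its budget and returns it. This proves (iii). $\square$

## Appendix C. Proof of Theorem 3

If $K=1$, the model is deterministic and the decoder's view is independent of $m$, so the claim is trivial. Assume $K\ge2$, so that $\varepsilon\le1/16$. Absorb all private coins into $\kappa$, which makes the encoder and decoder deterministic. Let $Q_E$ bound the encoder's calls and $Q_D\ge1$ the decoder's passes.

Let $S_t$ be the model's law at step $t$ along $Y$. Superscripts denote blocks, so $S^b=M(Y^{<b})$. We call this the *on-path entry of depth $b$*. By distortion-freeness, $(M,Y)$ has the same law as under ordinary sampling. The triples $(S_t,Y_t,Z_t)$ are therefore i.i.d., with $S_t\sim\pi$ and $Y_t\sim S_t$. In particular, $Y_t$ is uniform on $V$.

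Besides Fano's inequality, we use two standard facts. The first is the Donsker–Varadhan inequality $\mathbb E_\mu\ln h\le D(\mu\|\pi)+\ln\mathbb E_\pi h$ for $h\ge0$. The second is the Csiszár sum identity (El Gamal & Kim, 2011), valid for any $G$:

$$\sum_tI(Z_{>t};S_t\mid G,S_{<t})=\sum_tI(S_{<t};Z_t\mid G,Z_{>t}).\tag{10}$$

**Step 1: separating the path from the rest of the table.** Each call reads one table entry. Append at most $B$ reads to the encoder so that it reads every on-path entry. Order the distinct entries of depth $b$ by the time they are first read, and let $j_b$ be the rank of the on-path entry. The positive integers $\mathbf j=(j_1,\dots,j_B)$ sum to at most $Q_E+B$. So $\mathbf j$ lies in a fixed set of size $e^\Gamma$, where

$$\Gamma=\ln\binom{Q_E+B}{B}\le B\,(\varphi+o(1))\ln n\tag{11}$$

for any $\ell=\Theta(\log n)$.

Form $M'$ from $M$ by replacing the on-path entries with fresh independent entries $S'\sim\pi^n$. Put

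$$U=(\kappa,M'),\qquad G=(m,U,\mathbf j).$$

The encoder's run can be reconstructed from $(G,S)$: answer the $j_b$-th distinct entry of depth $b$ with $S^b$, and all other entries from $M'$. This has two consequences.

First, *$Y^{<b}$ is a function of $(G,S^{<b})$.* Run the reconstruction until it first requests an entry of depth at least $b$ that $\mathbf j$ marks as on-path. The address of that entry begins with $Y^{<b}$.

Second, for fixed $(\kappa,m)$, the map $(M,S')\mapsto(M',\mathbf j,S)$ is injective, because we can recover $Y$ and undo the exchange. The exchange preserves the product of the $\pi$-probabilities of all the laws involved. Hence $(\kappa,m,M',\mathbf j,S)$ has density at most $e^\Gamma$ with respect to

$$P_\kappa\times P_m\times P_M\times\mathrm{Unif}\times\pi^n .$$

Its divergence from this measure is then at most $\Gamma$. The measure is a product over $U$, $m$, $\mathbf j$ and $S$. The divergence therefore equals $I(m;U)+I(\mathbf j;m,U)+I(G;S)$ plus the divergences of these four marginals, which gives

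$$I(m;U)+I(G;S)\le\Gamma.\tag{12}$$

**Step 2: a one-token inequality.** Put $\lambda=1-r/2$ and $\xi=3\varepsilon^2K^2/r$. Let $A$ be any variable such that $(A,S_t)-Y_t-Z_t$ is a Markov chain. We claim that

$$I(A;Z_t)\le\lambda\,I(A;S_t)+\xi.\tag{13}$$

Fix a value of $A$ and let $w(v)=|V|\Pr[Y_t=v\mid A]$. Write $\langle\cdot\rangle$ for the uniform average over $V$, so that $\langle w\rangle=1$. Set

$$x=(\sqrt w-1)_+,\qquad h(s)=\max_{v\in\operatorname{supp}s}w(v)^\lambda .$$

The weighted AM–GM inequality gives

$$w^\lambda\le(2\lambda-1)w+2(1-\lambda)\sqrt w=\lambda w+1-\lambda-(1-\lambda)(\sqrt w-1)^2 .$$

Therefore $\langle w^\lambda\rangle\le1-\frac r2\langle x^2\rangle$. Also $(w^\lambda-1)_+\le(w-1)_+=x^2+2x$, so $h(s)\le1+\sum_{v\in\operatorname{supp}s}(x(v)^2+2x(v))$. Use the first bound for point masses and the second for relabellings of $p$:

$$\mathbb E_\pi h\le1+\Bigl\langle2\varepsilon Kx-\bigl(\tfrac{(1-\varepsilon)r}2-\varepsilon K\bigr)x^2\Bigr\rangle\le1+\Bigl\langle2\varepsilon Kx-\tfrac r3x^2\Bigr\rangle\le1+\xi .$$

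The middle inequality uses $\varepsilon\le1/16$ and $\varepsilon K\le r/8$. Since $Y_t\in\operatorname{supp}S_t$, applying Donsker–Varadhan for each value of $A$ yields

$$\lambda I(A;Y_t)=\mathbb E\ln w(Y_t)^\lambda\le\mathbb E\ln h(S_t)\le I(A;S_t)+\xi .$$

Revealing whether position $t$ was edited shows that $I(A;Z_t)\le(1-r)I(A;Y_t)\le\lambda^2I(A;Y_t)$. This proves (13).

**Step 3: bounding all hints at once.** Let $G_t=(G,S_{<t},Z_{>t})$, and put

$$\Sigma_S=\sum_tI(G_t;S_t),\qquad\Sigma_Z=\sum_tI(G_t;Z_t).$$

Both $S$ and $Z$ have independent coordinates. By the chain rule, the two sides of (10) are $\Sigma_S-I(G;S)$ and $\Sigma_Z-I(G;Z)$. By (13), $\Sigma_Z\le\lambda\Sigma_S+n\xi$. Hence

$$\tfrac r2\Sigma_S+I(G;Z)\le I(G;S)+n\xi .$$

Combine this with $I(m;U,Z)\le I(m;U)+I(G;Z)$, inequality (12) and $2/r\ge1$ to obtain

$$I(m;U,Z)+\Sigma_S\le\frac2r(\Gamma+n\xi).\tag{14}$$

**Step 4: revealing the path block by block.** Define

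$$O_b=(U,Z,S^{\le b},Y^{\le b}),\qquad U_b=(U,Z^{<b},Z^{>b},S^{<b},Y^{<b}).$$

Then $O_0=(U,Z)$ and $O_{b-1}=(U_b,Z^b)$. The variable $O_B$ determines $(\kappa,M,Z)$ and hence $\hat m$. Since $Z^b$ depends on the other variables only through $Y^b$,

$$I(m;O_b)-I(m;O_{b-1})\le I(m;S^b,Y^b,Z^b\mid U_b)=I(m;S^b\mid U_b)+I(m;Y^b\mid U_b,S^b).$$

By Step 1, $Y^{<b}$ is a function of $(G,S^{<b})$, and $Z^{<b}$ arises from it through independent noise. Therefore

$$I(m;S^b\mid U_b)\le I(G,S^{<b},Z^{>b};S^b)\le\sum_{t\in\text{block }b}I(G_t;S_t).$$

Sum over $b$, and apply (14) and Fano's inequality:

$$(1-o(1))L\ln2\le\ln2+\frac2r(\Gamma+n\xi)+\sum_bI(m;Y^b\mid U_b,S^b).\tag{15}$$

**Step 5: planting a burst.** Put $\theta'=\theta+2\varphi/r$. Let $\widetilde W$ attain $J_{\theta'}(p)$, and write $I_*=I(p,\widetilde W)$ and $D_*=D(\widetilde W\|W\mid p)$. For a small $\zeta\in(0,1)$, choose

$$\ell=\left\lfloor\frac{(1-\zeta)\ln n}{\varepsilon D_*+\zeta}\right\rfloor,\qquad T=n^{1-\zeta}.$$

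For each relabelling $s$ of $p$, fix a permutation taking $p$ to $s$, and let $\widetilde W^s$ be $\widetilde W$ relabelled by it. The channel $W$ is invariant under permutations, so relabelling preserves $I_*$ and $D_*$. For a point mass $s$, put $\widetilde W^s=W$.

Let $P$ be the real experiment. Let $P_b$ differ from it only in that $Z_t\sim\widetilde W^{S_t}(\cdot\mid Y_t)$ for $t$ in block $b$. Its density with respect to $P$ is

$$\Lambda_b=\prod_{t\in\text{block }b}\frac{\widetilde W^{S_t}(Z_t\mid Y_t)}{W(Z_t\mid Y_t)} .$$

Under $P_b$, $\ln\Lambda_b$ is a sum of at most $\ell$ bounded i.i.d. terms of mean $\varepsilon D_*$. Chebyshev's inequality gives $P_b[\Lambda_b>T]=O(1/\ell)$.

Under $P$, condition on everything except the edits. The variables $\Lambda_b\mathbf 1\{\Lambda_b\le T\}$ are then independent, with means at most $1$ and second moments at most $T$. Their average $\bar\Lambda$ thus satisfies $\mathbb E(\bar\Lambda-1)_+\le\sqrt{T/B}$. Consequently

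$$\frac1B\sum_bP_b[\hat m\ne m]\le O(1/\ell)+\mathbb E\bigl[\bar\Lambda\,\mathbf 1\{\hat m\ne m\}\bigr]\le O(1/\ell)+P[\hat m\ne m]+\sqrt{T/B}\to0 .\tag{16}$$

**Step 6: crossing the burst.** The variables other than $Z^b$ have the same joint law under $P$ and $P_b$. We may therefore evaluate the $b$-th summand of (15) under $P_b$, where

$$I(m;Y^b\mid U_b,S^b)\le I(Z^b;Y^b\mid U_b,S^b)+I(m;Y^b\mid U_b,S^b,Z^b).$$

Given $(S^b,Y^b)$, the block $Z^b$ is independent of $U_b$. The first term is thus at most $I(Z^b;Y^b\mid S^b)\le\ell\varepsilon I_*$.

For the second term, let $M_b$ be $M'$ with the on-path entries of depth at most $b$ restored. Simulate the decoder on $(\kappa,Z)$ with the table $M_b$. Let $\hat m_b$ be its output, and let $\mathcal L_b$ be the set of $b$-th blocks of its passes. Both are functions of $(U_b,S^b,Z^b)$, and $|\mathcal L_b|\le Q_D$.

The tables $M_b$ and $M$ differ only at addresses beginning with $Y^{\le b}$. If $Y^b\notin\mathcal L_b$, the simulation reads no such address. It then coincides with the real run, and $\hat m_b=\hat m$.

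Let $C$ record which of the following cases occurs.

1. $Y^b\in\mathcal L_b$. In this case $Y^b$ has conditional entropy at most $\ln Q_D$.
2. $Y^b\notin\mathcal L_b$ and $\hat m_b=m$. In this case $m$ has conditional entropy zero.
3. Neither holds. In this case $\hat m\neq m$, and $Y^b$ has conditional entropy at most $\ell\ln|V|$.

Conditioning on $C$ lowers a mutual information by at most $\ln3$, so

$$I(m;Y^b\mid U_b,S^b)\le\ell\varepsilon I_*+\ln(3Q_D)+\ell\ln|V|\cdot P_b[C=3].\tag{17}$$

**Step 7: collecting the terms.** By (16), the last terms of (17) sum to $o(n)$. Insert (11) and (17) into (15), and use $B\ln n/n\to(\varepsilon D_*+\zeta)/(1-\zeta)$:

$$\limsup_{n\to\infty}\frac{L\ln2}n\le\varepsilon I_*+\theta'\,\frac{\varepsilon D_*+\zeta}{1-\zeta}+\frac{6\varepsilon^2K^2}{r^2}.$$

As $\zeta\to0$, the first two terms tend to $\varepsilon J_{\theta'}(p)$. A sufficiently small $\zeta$, which does not depend on the scheme, proves (5).

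**Step 8: fewer than linearly many passes.** Let $\theta<1$ and $\varphi=0$. Repeat Steps 5 and 6 with

$$\widetilde W_v=\nu,\qquad\ell=\left\lfloor\frac{(1-\theta)\ln n}{2\ln(1/r)}\right\rfloor,\qquad T=n^{(1-\theta)/2}.$$

Now $I_*=0$ and $\Lambda_b\le r^{-\ell}\le T$, so (16) still holds.

Let $\mathcal F_b$ be the event that some real pass begins with $Y^{<b}$, and that the first such pass differs from $Y$ in block $b$. A pass first leaves $Y$ in at most one block, so $\sum_b\mathbf 1_{\mathcal F_b}\le Q_D$. Hence

$$\frac1B\sum_bP_b[\mathcal F_b]\le\frac{TQ_D}B\to0 .$$

Redefine $\mathcal L_b$ to contain only block $b$ of the first simulated pass that begins with $Y^{<b}$, if there is one. If no real pass begins with $Y^{<b}$, the real and simulated runs coincide. Otherwise they coincide through block $b$ of the first such pass, and outside $\mathcal F_b$ this block equals $Y^b$. Thus $C=3$ implies $\hat m\neq m$ or $\mathcal F_b$.

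Inequality (17) now holds with $I_*=0$ and with $1$ in place of $Q_D$. Its right-hand sides sum to $o(n)$. Also $\Gamma=o(n)$ by (11). So (15) gives $\limsup L\ln2/n\le6\varepsilon^2K^2/r^2$. $\square$

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Sufficiency.** Let $\theta\ge1$ and $F\le J_\theta$. Given $R$ and $\gamma$, use ReplayMark with $\eta=\min\{1,\gamma/(4R)\}$ and $\beta=\delta=1/\ln n$. By (3), $Q=n^{\theta+o(1)}$.

By Lemma 1(c) and distortion-freeness, the variables $e_{p_t}(Y_t)-J_\theta(p_t)$ are martingale differences. They are bounded by $2\theta\ln(1/r)$. Their sum is therefore at least $-\gamma n/4$ with probability $1-O(1/n)$, uniformly over models and messages.

On this event, $\sum_tF(p_t)\ge(R+\gamma)n$ implies $\sum_te_{p_t}(Y_t)\ge(R+3\gamma/4)n$. The right-hand side of (4) is at most $(R+\gamma/2)n+O(\log n)$. For large $n$, Theorem 2(iii) applies and bounds the failure probability by $2/\ln n$.

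**Necessity.** Let $J=J_\theta(p)$ if $\theta\ge1$, and $J=0$ if $\theta<1$. Suppose $F$ is attainable and $F(p)>J$. Choose $\varepsilon\le r/(8K)$ small enough, and then $R,\gamma>0$, so that

$$\varepsilon J+\frac{7\varepsilon^2K^2}{r^2}<R<R+\gamma<\varepsilon F(p).$$

On the block models of Theorem 3, the laws $p_t$ are i.i.d. draws from $\pi$. Since $F$ is nonnegative and label-invariant, $\mathbb EF(p_t)\ge\varepsilon F(p)$. So $\sum_tF(p_t)\ge(R+\gamma)n$ with probability tending to one. Attainability then gives vanishing failure probability at rate $R$, which contradicts Theorem 3. That theorem counts passes, so the last sentence of Theorem 1 follows as well. $\square$

**Proof of Corollary 1.** With $n^{1+\varphi}$ encoder calls, the same argument shows that $F\le J_{\theta+2\varphi/r}$ is necessary. The first claim follows from the strict inequality in Proposition 1.

For the second claim, take $p$ uniform on $V$ and put $\theta'=\theta+2\varphi/r$. We need $I(p,W)-J_{\theta'}(p)\le\gamma(1-r)\ln|V|$. By Proposition 1 this forces $\theta'\to\infty$ as $\gamma\to0$, and the expansion in (6) gives the stated bound. $\square$
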